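# Calibrated pathwise uncertainty for non-degenerate additive-noise SDEs with measurable drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic solver for a stochastic differential equation (SDE) returns a distribution intended to describe its own discretisation error. We construct a Gaussian filter for which this description is asymptotically exact without any smoothness of the drift. The setting is a time-homogeneous, non-explosive SDE in any dimension, with a constant invertible diffusion matrix and an arbitrary locally bounded Borel drift. The filter uses six drift values per step, no derivatives and no tuning parameter. For each such equation, as the step size $\delta$ tends to zero, its credible bands for the solution on the whole grid attain their nominal coverage. The only exception is the event that the drift is constant along the path, where the filter is exact with probability tending to one. The width of the bands adapts to the unknown regularity: in probability, it is always $o(\delta^{1/2})$, and it is $O(\delta^{(1+a)/2})$ for $a$-Hölder drifts, $0<a\le1$. We also show, in dimension one, that order one is the limit. Any solver that uses $O(1/\delta)$ drift values and returns intervals of length $o(\delta)$ for all smooth drifts has, for some bounded continuous drift, coverage tending to zero along a subsequence.

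## 1 Introduction

We study the additive-noise SDE

$$
\mathrm dX_t=\mu(X_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad X_0=x_0\in\mathbb R^d,\qquad t\in[0,T],\tag{1.1}
$$

where $B$ is a $d$-dimensional Brownian motion and $\sigma$ is a constant invertible matrix. A sampler draws the increments of $B$ on a grid $t_k=k\delta$, $\delta=T/K$, and turns them into approximations of $X_{t_1},\dots,X_{t_K}$. Convergence rates bound the error over a class of drifts. They do not tell the user how far a particular computed path lies from the solution driven by the same noise.

Lysy (2016) asked for a probabilistic numerical treatment of this error. Le Fay, Särkkä and Corenflos (2025) gave one by applying Gaussian ODE filters to piecewise parabolic approximations of $B$. They proved strong order one for bounded drifts with bounded continuous first derivatives, and fitted the scale of the reported uncertainty by quasi maximum likelihood. They prove no coverage property, and they single out imperfect calibration as perhaps the main weakness of their method.

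Calibration alone is easy to obtain, since one can drown the error in artificial Gaussian noise. The real problem is to be calibrated at the scale of the error of a good solver. That scale depends on the regularity of $\mu$, which a solver with access to point values does not know. It also depends on the path: a trajectory that meets a discontinuity has an error of a different order from one that does not.

We show that for (1.1) this problem can be solved for all locally bounded measurable drifts by a single algorithm.

**Outline and Contributions.**

1. **Calibration.** For every locally bounded Borel drift for which (1.1) does not explode, the Gaussian law returned by Algorithm 1 approximates the conditional law of its error, and its credible bands have asymptotically exact coverage (Theorem 3.1). This holds on the event that the drift is not constant along the path. Off that event the error vanishes with probability tending to one.
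2. **Adaptivity.** On the same event, the error and the bands have the exact order $\delta\sqrt{1+R}$ in probability, where $R$ is the realised quadratic variation of the drift along the computed path (Theorem 3.2).
3. **An order barrier.** In dimension one, no solver using $O(1/\delta)$ drift values can have intervals of length $o(\delta)$ for all smooth drifts and keep its coverage bounded away from zero for every bounded continuous drift. This remains true if it sees the entire Brownian path (Theorem 3.3).

All limits are taken for a fixed drift; we claim no uniformity in $\mu$. Invertibility of $\sigma$ is used throughout, so the hypoelliptic test model of Le Fay et al. (2025) is not covered.

Section 2 reviews earlier work. Section 3 gives the algorithm and the theorems, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in Section 6.

## 2 Background

### 2.1 Uncertainty Quantification for Differential Equations

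Probabilistic ODE solvers commonly either perturb a classical integrator at random (Conrad et al., 2017) or condition a Gauss–Markov prior on the equation, with a scale fitted from the residuals (Bosch et al., 2021). The filters of Le Fay et al. (2025) are of the second kind and use the Brownian parabolas of Foster et al. (2020). Bernstein–von Mises theorems for probabilistic PDE solvers were recently obtained by Gaudlitz and Wang (2026).

We keep the form of a Gaussian filter, in which a mean and a covariance are propagated in one pass. However, the variance added at each step is measured from the drift itself, so no smoothness prior is needed.

### 2.2 Discretisation of SDEs with Irregular Drift

For bounded Borel $\mu$, equation (1.1) has a unique strong solution (Zvonkin, 1974; Veretennikov, 1980). Up to an arbitrarily small loss, the Euler scheme has order $1/2$ for such drifts (Dareiotis and Gerencsér, 2020) and order $(1+a)/2$ for bounded $a$-Hölder drifts (Butkovsky et al., 2021). For methods based on values of $B$ at fixed times, the latter exponent cannot be improved in mean error (Ellinger et al., 2025). For scalar drifts with jumps, the corresponding barrier is $3/4$ (Müller-Gronbach and Yaroslavtseva, 2023).

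Less is known about the law of the error. Dareiotis, Gerencsér and Lê (2023) prove a central limit theorem for drifts of positive Hölder or Sobolev regularity, and describe the bounded measurable case as a challenging problem (their Remark 2.10). They normalise by $\delta^{-1/2}$, so their limit is zero when $\sigma$ is constant. Hirokane (2026) treats additive noise under regularity assumptions on the drift. For the related problem of approximating $\int f(X_t)\,\mathrm dt$, limit theorems are known for functions with one Sobolev derivative (Altmeyer, 2019) and for indicators of half-lines (Ngo and Ogawa, 2011).

These results use a deterministic normalisation tied to an assumed regularity. Example 4.2 shows that no deterministic normalisation can serve in general.

## 3 Calibrated Uncertainty in SDEs

### 3.1 The Bridge Filter

For $x,x'\in\mathbb R^d$ and $j\in\{1,2\}$, define a random vector $\operatorname{avg}_j(x,x')$ as follows. Draw a standard $d$-dimensional Brownian bridge $\beta$ on $[0,1]$ and independent uniform times $U_1,\dots,U_j$, and set

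$$
\operatorname{avg}_j(x,x')=\frac1j\sum_{i=1}^j\mu\big((1-U_i)x+U_ix'+\sqrt\delta\,\sigma\beta(U_i)\big).
$$

Every call uses a fresh bridge and fresh times, independent of $B$. We call these the *auxiliary variables*.

**Algorithm 1 (Bridge filter).** Set $m_0=y_0=x_0$, $P_0=0$ and $q_{-1}=0$. For $k=0,\dots,K-1$:

1. *Predict:* $y_{k+1}=m_k+\delta q_{k-1}+\sigma(B_{t_{k+1}}-B_{t_k})$.
2. *Measure the drift:* $q_k=\operatorname{avg}_1(y_k,y_{k+1})$.
3. *Measure the error:* let $g_k$ be the difference of two independent calls of $\operatorname{avg}_2(y_k,y_{k+1})$.
4. *Linearise:* $A_k=I+(\mu(y_{k+1})-\mu(y_k))(y_{k+1}-y_k)^\top(\sigma\sigma^\top)^{-1}$.
5. *Update:* $m_{k+1}=y_{k+1}+\delta(q_k-q_{k-1})$ and $P_{k+1}=A_kP_kA_k^\top+\delta^2g_kg_k^\top$.

A step costs six new drift values and $O(d^2)$ operations. The filter models its error

$$
e=(e_k)_{k\le K},\qquad e_k=X_{t_k}-m_k,
$$

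by the law $\Pi$ of the Gauss–Markov chain

$$
Z_0=0,\qquad Z_{k+1}=A_kZ_k+\delta g_k\zeta_k,\qquad \zeta_k\ \text{i.i.d.}\ \mathcal N(0,1),
$$

with the $A_k$ and $g_k$ held fixed. Under $\Pi$, the covariance of $Z_k$ is $P_k$.

The design rests on a variance identity. Fix the endpoints of a step. Let $C_k$ be the covariance of the time average of $\mu$ over a bridge, and let $C_k'$ be the expected covariance of $\mu$ at a uniform time, given the bridge. The time average over an unobserved bridge, minus $q_k$, has covariance $C_k+(C_k+C_k')$. The observable $g_k$ has covariance $2(C_k+C_k'/2)$. Both equal

$$
\Sigma_k=2C_k+C_k',\tag{3.1}
$$

whatever $\mu$ is.

Evaluating the drift at random times is a known device (see, e.g., Kruse and Wu, 2019), and estimating a stratified variance by replication goes back at least to Haber (1966). Step 4 is motivated by the representation of $\int\nabla\mu(B_t)\,\mathrm dt$ as a quadratic covariation (Föllmer and Protter, 2000).

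### 3.2 Uncertainty Calibration

**Assumption 1.** The matrix $\sigma$ is constant and invertible, $\mu:\mathbb R^d\to\mathbb R^d$ is Borel and locally bounded, and the solution of (1.1) does not explode on $[0,T]$.

Let $\mathsf N$ be the set of continuous paths $x$ for which $t\mapsto\mu(x(t))$ is not almost everywhere constant on $[0,T]$, and let $N=\{X\in\mathsf N\}$. If all level sets of $\mu$ are Lebesgue-null, then $\mathbb P(N)=1$, because $(X_s,X_t)$ has a density for $0<s<t$.

Write $\mathcal Y=\sigma(y_0,\dots,y_K)$ and $\hat s=(\operatorname{tr}P_K)^{1/2}$. Let $\hat\Pi$ be the law of $Z/\hat s$ under $\Pi$, where division by zero gives zero. Let $d_{\mathrm{BL}}$ be the bounded Lipschitz distance between laws on $(\mathbb R^d)^{K+1}$ with the norm $\max_k|z_k|$.

**Theorem 3.1 (Calibration for measurable drifts).** *Under Assumption 1, the following hold as $\delta\to0$.*

*(a) We have $\mathbb P(N\cap\{\hat s=0\})\to0$ and*

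$$
\mathbf 1_N\;d_{\mathrm{BL}}\big(\mathcal L(e/\hat s\mid\mathcal Y),\,\hat\Pi\big)\to0\quad\text{in probability.}
$$

*(b) Let $\|z\|$ denote either $\max_k|z_k|$ or $|z_K|$. For $\alpha\in(0,1)$, let $r_\alpha$ be the $\alpha$-quantile of $\|Z\|$ under $\Pi$. For every fixed event $F\subset N$ determined by $B$,*

$$
\mathbb P\big(F\cap\{\|e\|\le r_\alpha\}\big)\to\alpha\,\mathbb P(F).
$$

*(c) On $N^c$, outside an event of vanishing probability, $e=0$ and $\Pi$ is the point mass at zero.*

The proof is in Section 6.3.

**Remark 3.1.** Because $F$ is arbitrary in (b), overcoverage on one class of paths cannot compensate for undercoverage on another. In (a), the conditioning is on the predicted states, and the remaining internal randomness is averaged over. We do not claim that $\Pi$ is the exact Bayesian posterior given the Brownian increments.

### 3.3 Width of the Credible Bands

Define

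$$
R=\sum_{k<K}|\mu(y_{k+1})-\mu(y_k)|^2 .
$$

Two random quantities have *the same order on $N$* if their ratio and its inverse are bounded in probability on $N$ as $\delta\to0$.

**Theorem 3.2 (Exact pathwise order).** *Under Assumption 1, each of $\max_k|e_k|$, $|e_K|$, $\hat s$ and $r_\alpha$ has the same order on $N$ as $\delta\sqrt{1+R}$. Moreover:*

*(a) $\delta\sqrt{1+R}=o_{\mathbb P}(\delta^{1/2})$.*

*(b) Let $a\in(0,1]$ and $p\in[2,\infty)$ with $p>d$. If $\|\mu(\cdot+h)-\mu\|_{L^p}=O(|h|^a)$ on every ball as $h\to0$, then $\delta\sqrt{1+R}=O_{\mathbb P}(\delta^{(1+a)/2})$.*

The proof is in Section 6.4. Part (b) gives order $(1+a)/2$ for locally $a$-Hölder drifts. With $p=2$ and $a=1/2$, it gives order $3/4$ for scalar drifts of locally bounded variation. These are the exponents in the lower bounds of Section 2.2, and the algorithm is not told which case it faces.

### 3.4 An Order Barrier for Calibrated Solvers

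For smooth drifts, additional Brownian information such as the parabola coefficients allows orders above one. The next result shows that this gain is incompatible with coverage for all drifts.

Take $d=1$ and $\sigma=1$, and write $X^\mu$ for the solution with drift $\mu$. An *interval solver* has access to $x_0$, the entire path $B$, and an independent random seed. At resolution $K$ it evaluates $\mu$ at no more than $c_0K$ points, where $c_0$ is a constant, and returns a closed interval $I_K(\mu)$. Each point, and the interval, may be any measurable function of the information obtained so far. Let $C_b^\infty$ denote the bounded smooth functions with bounded derivatives of all orders.

**Theorem 3.3 (Order barrier).** *Let $a\in[0,1)$. Suppose an interval solver satisfies $K^{1+a}|I_K(\mu)|\to0$ in probability for every $\mu\in C_b^\infty(\mathbb R)$. Then there is a bounded continuous drift $\mu$, which is $a$-Hölder if $a>0$, such that*

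$$
\liminf_{K\to\infty}\mathbb P\big(X^\mu_T\in I_K(\mu)\big)=0 .
$$

The proof is in Section 6.5. It uses hidden bumps in the manner of Bakhvalov (1959), and the conclusion resembles the obstruction of Low (1997) to adaptive confidence intervals.

## 4 Examples

**Example 4.1 (Drifts covered).** Theorem 3.1 applies to the indicator of any Borel subset of $\mathbb R$, such as a Cantor set of positive measure. It also applies to the double-well drift $x-x^3$, and to its sum with any bounded Borel function.

**Example 4.2 (The scale must be random).** Take $d=1$, $\sigma=1$, $x_0=0$ and $\mu(x)=-x+\mathbf 1_{\{x>1\}}$. On $\{\max_tX_t<1\}$, the quantity $R$ is bounded in probability, so the error has exact order $\delta$. On $\{\max_tX_t>1\}$, the number of grid crossings of the level $1$ tends to infinity in probability. Hence so do $R$ and $|e_K|/\delta$. Both events have positive probability, so no deterministic normalisation gives a limit that is almost surely finite and non-zero.

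**Example 4.3 (Time dependence).** Theorem 3.1 does not extend to all measurable time-dependent drifts. Take $d=1$ and $\mu(t,x)=\mathbf 1_{\{t>T/2\}}$, with the drift evaluated at the sampled time. For odd $K$, the final error is $\pm\delta/2$ with equal probabilities, because it comes from a single step. The central point of the proof is that, for time-homogeneous drifts, the error is never dominated by a bounded number of steps (Lemma 6.3).

## 5 Discussion

Non-degenerate noise is known to make equations with measurable drift well posed. Theorem 3.1 shows that it also makes the error of a suitable solver asymptotically Gaussian, with a covariance that can be computed during the run. The reason is a dichotomy, valid along subsequences. Either the accumulated local variance diverges, and bounded local errors satisfy Lindeberg's condition automatically, or the drift agrees along the path with a function having one Sobolev derivative.

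The results are asymptotic and qualitative. We give no rate for the coverage error and report no simulations. Degenerate and state-dependent diffusion matrices are not treated.

## 6 Supplementary Material

Constants $C,c>0$ may depend on the equation but not on $\delta$. We write $H_t$ for the heat semigroup, $p_t$ for the density of $\mathcal N(x_0,tI)$, and $\operatorname{Var}_{x,t}(F)=H_t|F|^2(x)-|H_tF(x)|^2$.

### 6.1 Reductions

**Identity diffusion.** Algorithm 1 commutes with the change of variables $x\mapsto\sigma^{-1}x$, so we take $\sigma=I$. This changes the Euclidean norm in which errors are measured. The norm matters only in Section 6.3, where any Euclidean norm is allowed.

**Compact support.** We may assume that $\mu$ is bounded with compact support. To see this, multiply $\mu$ by a smooth cutoff equal to one on $\{|x|\le M+1\}$. For the truncated drift, Lemma 6.5 shows that all evaluation points lie within $o_{\mathbb P}(1)$ of the solution path. So on $\{\sup_t|X_t|\le M\}$, outside an event of vanishing probability, the two solutions coincide and the two runs coincide.

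Conditional laws are stable under this replacement. If two joint laws $\pi(\mathrm du)k_u$ and $\pi'(\mathrm du)k'_u$ are within $\varepsilon$ in total variation, then the triangle inequality gives $\int d_{\mathrm{TV}}(k_u,k'_u)\,\pi(\mathrm du)\le2\varepsilon$. Letting $M\to\infty$ completes the reduction.

**Change of measure.** On a space with probability $\mathbb Q$, take a Brownian motion $y=(y(t))_{t\ge0}$ started at $x_0$, and independent auxiliary variables. Put $y_k=y(t_k)$ and define $q_k,g_k,A_k$ as in Algorithm 1. With $q_{-2}=q_{-1}=0$, set

$$
v(t)=2q_{k-1}-q_{k-2}\ \text{ on }[t_k,t_{k+1}),\qquad \ell_k=\delta(q_{k-1}-q_{k-2}),\qquad m_k=y_k+\ell_k,
$$

and $B_t=y(t)-x_0-\int_0^tv$. Let $\mathbb P_\delta=\rho_\delta\mathbb Q$, where

$$
\rho_\delta=\exp\Big(\int_0^Tv\cdot\mathrm dy-\tfrac12\int_0^T|v|^2\mathrm dt\Big).
$$

By Girsanov's theorem, under $\mathbb P_\delta$ the process $B$ is a Brownian motion independent of the auxiliary variables. The recursions of Algorithm 1 hold by construction. Taking $X$ to be the strong solution driven by $B$ therefore realises the original problem.

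Approximating $\mu$ in $L^2$ by continuous functions shows that

$$
\mathbb E_{\mathbb Q}\int_0^T|v-\mu(y)|^2\,\mathrm dt\to0.\tag{6.1}
$$

Hence $\rho_\delta$ converges in $L^1(\mathbb Q)$ to a positive functional of $y$. Statements in probability are thus the same under $\mathbb Q$ and $\mathbb P_\delta$. For any integrable functional $\varphi$ of $y|_{[0,T]}$, approximation by continuous functionals gives $\mathbb E_{\mathbb Q}[\varphi\mid\mathcal Y]\to\varphi$ in $L^1$. It follows that

$$
\mathbb E_{\mathbb P_\delta}\,d_{\mathrm{TV}}\big(\mathbb P_\delta(\cdot\mid\mathcal Y),\mathbb Q(\cdot\mid\mathcal Y)\big)=\tfrac12\mathbb E_{\mathbb Q}\big|\rho_\delta-\mathbb E_{\mathbb Q}[\rho_\delta\mid\mathcal Y]\big|\to0.\tag{6.2}
$$

The same approximation gives a further fact. Suppose $\sup_t|y'-y|\to0$ in probability, and $y'$ has, under $\mathbb Q$ or $\mathbb P_\delta$, a fixed law absolutely continuous with respect to Wiener measure. Then for each Borel set $\mathsf F$ of paths,

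$$
\mathbf 1_{\mathsf F}(y')-\mathbf 1_{\mathsf F}(y)\to0\quad\text{in probability.}\tag{6.3}
$$

From now on, expectations are under $\mathbb Q$. For $p\ge2$, Hölder's inequality gives

$$
\mathbb E|F(y(t))|^2\le Ct^{-d/p}\|F\|_p^2.\tag{6.4}
$$

When $p>d$, this bound is integrable in $t$, and $\delta\sum_{k=1}^Kt_k^{-d/p}\le C$.

**Local errors.** Let $\mathcal F_k$ be generated by $y|_{[0,t_k]}$ and the auxiliary variables of the steps before $k$. Write $q_k=\mu(Y_k)$, where $Y_k$ is the evaluation point, and set

$$
\xi_k=\frac1\delta\int_{t_k}^{t_{k+1}}\mu(y(t))\,\mathrm dt-q_k,\qquad \nu_k=\operatorname{tr}\operatorname{Cov}(q_k\mid\mathcal Y),
$$

$$
V=\sum_{k<K}\nu_k,\qquad \Lambda=\sum_{k<K}\mathbb E\big[|q_k-\mathbb E[q_k\mid\mathcal Y]|^4\mid\mathcal Y\big].
$$

Given $\mathcal Y$, the pieces of $y$ are independent bridges. So the pairs $(\xi_k,g_k)$ are conditionally independent and centred, and both $\xi_k$ and $g_k$ have conditional covariance $\Sigma_k$. By (3.1), Jensen's inequality and the boundedness of $\mu$,

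$$
\nu_k\le\operatorname{tr}\Sigma_k\le2\nu_k,\qquad \sum_{k<K}\mathbb E\big[|\xi_k|^4+|g_k|^4\mid\mathcal Y\big]\le C\Lambda,\qquad\Lambda\le CV.\tag{6.5}
$$

### 6.2 Auxiliary results

Lemmas 6.1–6.3 establish Lyapunov's condition at the random scale $\sqrt V$. Lemmas 6.4–6.6 linearise the error at that scale.

For $k\ge1$, given $\mathcal F_{k-1}$, the point $Y_k$ and each $y(t)$ with $t\in[t_k,t_{k+1}]$ have densities at most $2^{d/2}$ times that of $\mathcal N(y_{k-1},2\delta I)$. Hence, for any two such points $Y,Y'$,

$$
\mathbb E\big[|F(Y)-F(Y')|^2\mid\mathcal F_{k-1}\big]\le C\operatorname{Var}_{y_{k-1},2\delta}(F).\tag{6.6}
$$

**Lemma 6.1 (Comparison of oscillations).** *Let*

$$
\Gamma_k=|\mu(y_{k+1})-\mu(y_k)|^2+|q_k-\mu(y_k)|^2+\frac1\delta\int_{t_k}^{t_{k+1}}|\mu(y(t))-\mu(y_k)|^2\,\mathrm dt .
$$

*Then $\sum_{k<K}\Gamma_k$ and $\sum_{k<K}\operatorname{Var}_{y_k,\delta}(\mu)$ are at most $CV+O_{\mathbb P}(1)$. Conversely, $V\le CR+O_{\mathbb P}(1)$.*

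*Proof.* We use the following comparison. If $0\le\Theta_k\le1$ is $\mathcal F_{k+j}$-measurable for a fixed $j$, then each of $\sum\Theta_k$ and $\sum\hat\Theta_k$, where $\hat\Theta_k=\mathbb E[\Theta_k\mid\mathcal F_k]$, is at most twice the other plus $O_{\mathbb P}(1)$. For $j=1$ this follows from Markov's inequality for the supermartingales

$$
\exp\sum\big(\Theta_k-(\mathrm e-1)\hat\Theta_k\big),\qquad \exp\sum\big((1-\mathrm e^{-1})\hat\Theta_k-\Theta_k\big).
$$

For general $j$, split the indices into residue classes modulo $j$.

Let $\gamma(x)=\mathbb E[\nu_k\mid y_k=x]$. We claim that

$$
\operatorname{Var}_{x,2\delta}(\mu)\le C\,H_{3\delta}\gamma(x),\tag{6.7}
$$

with $C$ depending only on $d$. By scaling, take $\delta=1$ and $x=0$. If $|y_{k+1}-y_k|\le1$, the conditional density of $Y_k$ is bounded below on the unit ball around $y_k$. Thus

$$
\gamma(z)\ge c\iint_{|b-z|\le1,\ |b'-z|\le1}|\mu(b)-\mu(b')|^2\,\mathrm db\,\mathrm db'.
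$$

Tile $\mathbb R^d$ by cubes of diameter $1/2$, and let $\mu_Q$ be the mean of $\mu$ on a cube $Q$. For cubes $Q,Q'$ sharing a face, the last display gives

$$
\int_Q|\mu-\mu_Q|^2+|\mu_Q-\mu_{Q'}|^2\le C\int_Q\gamma .
$$

Every cube meeting $\{|z|\le n\}$ is joined to a cube $Q_0$ at the origin by a chain of at most $Cn$ distinct adjacent cubes inside $\{|z|\le n+1\}$. Hence

$$
\int_{|z|\le n}|\mu-\mu_{Q_0}|^2\le Cn^{d+1}\int_{|z|\le n+1}\gamma\le Cn^{d+1}\mathrm e^{(n+1)^2/6}H_3\gamma(0).
$$

Multiplying by $\mathrm e^{-(n-1)^2/4}$ and summing over $n\ge1$ proves (6.7).

By (6.6) and (6.7), $\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]\le C\,\mathbb E[\nu_{k+2}\mid\mathcal F_{k-1}]$. We also have $\operatorname{Var}_{y_k,\delta}(\mu)\le\mathbb E[\Gamma_k\mid\mathcal F_k]$. In the other direction, (6.6) gives

$$
\mathbb E[\nu_k\mid\mathcal F_{k-1}]\le C\operatorname{Var}_{y_{k-1},2\delta}(\mu)\le C\,\mathbb E\big[|\mu(y_{k+1})-\mu(y_{k-1})|^2\mid\mathcal F_{k-1}\big].
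$$

The comparison now gives all three bounds, since the few terms at either end of each sum are bounded. ∎

For a bounded Borel function $F$, define

$$
V(F)=\sum_{k<K}\operatorname{tr}\operatorname{Cov}(F(Y_k)\mid\mathcal Y),\qquad L(F)=\sum_{k<K}\mathbb E\big[|F(Y_k)-F(y_{k+1})|^4\mid\mathcal Y\big].
$$

Both $V(\cdot)^{1/2}$ and $L(\cdot)^{1/4}$ are seminorms. We have $V=V(\mu)$ and $\Lambda\le16L(\mu)$. Let $\mathcal D$ be the class of bounded $F\in W^{1,2}_{\mathrm{loc}}$ such that $\mathbb E\int_0^t|\nabla F(y)|^2<\infty$ for every $t$.

**Lemma 6.2 (Functions of finite energy).** *If $F\in\mathcal D$, then $L(F)\to0$ and $V(F)\to\frac14\int_0^T|\nabla F(y(t))|^2\mathrm dt$ in probability.*

*Proof.* For $F\in C_c^\infty$ this follows from Taylor's formula, because

$$
\operatorname{Cov}(Y_k\mid\mathcal Y)=\tfrac\delta6I+\tfrac1{12}(y_{k+1}-y_k)(y_{k+1}-y_k)^\top .
$$

For general $F$ and $k\ge1$, (6.6) and the Gaussian Poincaré inequality give

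$$
\mathbb E|F(Y_k)-F(y_{k+1})|^2\le C\delta\,\mathbb E|\nabla F(y_{k+1})|^2\le C\,\mathbb E\int_{t_{k+1}}^{t_{k+2}}|\nabla F(y)|^2\mathrm dt.\tag{6.8}
$$

For $k=0$, separate the event that the uniform time is below $\theta\in(0,1)$. This bounds the left side by $C\theta\|F\|_\infty^2+C\theta^{-d/2}\mathbb E\int_\delta^{2\delta}|\nabla F(y)|^2$, so that term tends to zero.

Consequently, the steps with $t_k<s$ contribute arbitrarily little to $\mathbb EV(F)$ and $\mathbb EL(F)$ when $s$ is small. For $t\in[s,2T]$ we have $p_t\le C_sp_{2T}$, and $\int|\nabla F|^2p_{2T}<\infty$. By cutoff and mollification, choose $G\in C_c^\infty$ with $\|G\|_\infty\le\|F\|_\infty$ and $\int|\nabla(F-G)|^2p_{2T}$ arbitrarily small. Applying (6.8) to $F-G$ on the remaining steps completes the proof. ∎

The next lemma is the core of the argument. Its construction of a cutoff from a killed resolvent is inspired by the compactness theory of relaxed Dirichlet problems (Dal Maso and Mosco, 1987). The passage from non-local energies to a Sobolev limit follows the idea of Bourgain, Brezis and Mironescu (2001).

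We use two facts from Fukushima, Oshima and Takeda (2011, Sections 4.2 and 5.7).

- A function in $W^{1,2}_{\mathrm{loc}}$ has a Borel version $F$ for which $t\mapsto F(y(t))$ is almost surely continuous on $(0,\infty)$.
- If $F\in W^{1,2}(\mathbb R^d)$ and $y$ starts from Lebesgue measure, then $F(y(t))-F(y(s))$ is half the sum of the forward and backward Itô integrals of $\nabla F(y)$ over $[s,t]$. This is the Lyons–Zheng decomposition.

**Lemma 6.3 (Dichotomy).** *Every sequence $\delta\to0$ has a subsequence for which there is an event $\Omega_0$, determined by $y$, with the following properties in probability.*

*(i) On $\Omega_0^c$, $V\to\infty$.*

*(ii) On $\Omega_0$, $\Lambda\to0$ and $V$ has a finite limit. This limit is almost surely positive on $\Omega_0\cap\{y\in\mathsf N\}$.*

*In particular, on $\{y\in\mathsf N\}$ we have $1/V=O_{\mathbb P}(1)$ and $\Lambda/V^2\to0$ in probability.*

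*Proof.* **Step 1: an energy bound.** Let $\kappa(x)=\operatorname{Var}_{x,\delta}(\mu)$, which is bounded uniformly in $\delta$. Let $\tau$ be independent of $y$ with $\mathbb Q(\tau\ge j)=\mathrm e^{-j\delta}$ for integers $j\ge0$. Define

$$
w_\delta(x)=\mathbb E_x\exp\Big(-\sum_{j=0}^\tau\kappa(y_j)\Big),
$$

where the subscript is the starting point. Then $0<w_\delta\le1$ and $\mathrm e^\kappa w_\delta=1-\mathrm e^{-\delta}+\mathrm e^{-\delta}H_\delta w_\delta$. Therefore

$$
H_\delta w_\delta\le Cw_\delta,\qquad H_\delta w_\delta-w_\delta\ge\kappa w_\delta-\delta .
$$

The second inequality gives

$$
H_\delta(w_\delta^2)-w_\delta^2\ge\operatorname{Var}_{\cdot,\delta}(w_\delta)+2\kappa w_\delta^2-2\delta .
$$

Moreover, $\operatorname{Var}_{\cdot,\delta}(w_\delta\mu)\le2\|\mu\|_\infty^2\operatorname{Var}_{\cdot,\delta}(w_\delta)+2(H_\delta w_\delta)^2\kappa$. Set $F_\delta=(w_\delta,w_\delta\mu)$. Evaluating at $y_k$, taking expectations and telescoping, we obtain

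$$
\sum_{k<j}\mathbb E\operatorname{Var}_{y_k,\delta}(F_\delta)\le C(1+j\delta)\qquad\text{for every }j.\tag{6.9}
$$

**Step 2: compactness.** The terms of (6.9) with $1\le t_k\le2$ show that $\int\operatorname{Var}_{x,\delta}(F_\delta)\,\mathrm dx=O(\delta)$ on each ball. Put $\bar F_\delta=H_\delta F_\delta$. Gaussian integration by parts and Bessel's inequality give

$$
|\nabla\bar F_\delta(x)|^2\le\delta^{-1}\operatorname{Var}_{x,\delta}(F_\delta).
$$

Thus $\bar F_\delta$ is bounded in $W^{1,2}_{\mathrm{loc}}$. Next, write

$$
F_\delta(z)-\bar F_\delta(z)=\big(F_\delta(z)-\bar F_\delta(x)\big)+\big(\bar F_\delta(x)-\bar F_\delta(z)\big)
$$

and average the square over $|x-z|\le\sqrt\delta$. This shows that $\int|F_\delta-\bar F_\delta|^2=O(\delta)$ on each ball.

By Rellich's theorem, along a subsequence $F_\delta\to(w,w\mu)$ in $L^2_{\mathrm{loc}}$, with $0\le w\le1$ and with the gradients of $\bar F_\delta$ converging weakly. Apply lower semicontinuity in (6.9) on bounded sets and at times bounded away from zero, and then use monotone convergence. This gives $w\in\mathcal D$ and $w\mu\in\mathcal D$.

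Choose the version of $w$ that is continuous along paths, and define

$$
\Omega_0=\Big\{\inf_{0<t\le T}w(y(t))>0\Big\}.
$$

For each $t>0$, we have $w_\delta(y_{\lfloor t/\delta\rfloor})\to w(y(t))$ in probability.

**Step 3: proof of (i).** Fix $s\in(0,T)$ and $M,\varepsilon>0$. Let $j$ be the first index with $w_\delta(y_j)<2\varepsilon$. On $\{t_j\le T-s\}$, the Markov property gives

$$
w_\delta(y_j)\ge(1-\mathrm e^{-s})\,\mathrm e^{-M}\,\mathbb Q\Big(\sum_{k=j}^{K-1}\kappa(y_k)\le M\,\Big|\,\mathcal F_j\Big).
$$

Hence

$$
\mathbb Q\Big(t_j\le T-s,\ \sum_{k<K}\kappa(y_k)\le M\Big)\le\frac{2\varepsilon\mathrm e^M}{1-\mathrm e^{-s}} .
$$

On $\{\inf_{0<t\le T-s}w(y(t))=0\}$, there is a rational $t\in(0,T-s)$ with $w(y(t))<\varepsilon$. So on this event $t_j\le T-s$ outside a set of vanishing probability. Letting $\varepsilon\to0$ shows that $\sum\kappa(y_k)\to\infty$ there, and Lemma 6.1 gives $V\to\infty$.

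As $s\downarrow0$, these events exhaust $\Omega_0^c$, except for paths whose first zero $\zeta=\inf\{t>0:w(y(t))=0\}$ equals $T$. Such paths form a null set. Indeed, under a Gaussian initial law, $\zeta$ has at most countably many atoms. So there is $t\in(0,T)$ with $\mathbb Q_x(\zeta=t)=0$ for almost every $x$. Then

$$
\mathbb Q(\zeta=T)\le\int p_{T-t}(x)\,\mathbb Q_x(\zeta=t)\,\mathrm dx=0 .
$$

**Step 4: proof of (ii).** It suffices to work on $\Omega_\varepsilon=\{\inf_{0<t\le T}w(y(t))\ge\varepsilon\}$ for each $\varepsilon>0$. The identity

$$
w(x')\big(\mu(x)-\mu(x')\big)=(w\mu)(x)-(w\mu)(x')-\mu(x)\big(w(x)-w(x')\big)
$$

shows that $L(\mu)\le C\varepsilon^{-4}(L(w)+L(w\mu))$ on $\Omega_\varepsilon$. By Lemma 6.2, $\Lambda\to0$ there.

The function $F=w\mu/\max(w,\varepsilon/2)$ lies in $\mathcal D$, has compact support, and equals $\mu$ on $\{w\ge\varepsilon/2\}$. On $\Omega_\varepsilon$,

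$$
V(\mu-F)\le C\sum_{k<K}\mathbb Q\big(w(Y_k)<\varepsilon/2\mid\mathcal Y\big)\le C\varepsilon^{-4}L(w)\to0 .
$$

So $V\to\frac14\int_0^T|\nabla F(y)|^2\mathrm dt$ on $\Omega_\varepsilon$.

Where this integral vanishes, so do both Itô integrals in the Lyons–Zheng decomposition on any $[s,t]\subset(0,T]$. The decomposition applies because the law of $y$ after time $s>0$ is absolutely continuous with respect to that of the stationary process. Thus $F(y(t))$, and hence $\mu(y(t))$, is almost everywhere constant, which means $y\notin\mathsf N$.

The final assertion follows from (i), (ii) and $\Lambda\le CV$. ∎

We now linearise using Zvonkin's transformation. For $\lambda$ large, the map $u\mapsto(\lambda-\frac12\Delta)^{-1}((I+\nabla u)\mu)$ is a contraction on $C_b^1$. Its fixed point satisfies

$$
\lambda u-\tfrac12\Delta u=f,\qquad f=\Phi\mu,\qquad\Phi=I+\nabla u,\qquad\|\nabla u\|_\infty\le\tfrac12 .
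$$

Fix $p>\max(d,2)$. Since $f$ is bounded with compact support, $u\in W^{2,p}(\mathbb R^d)$ and $\nabla u$ is uniformly continuous. Itô's formula applies to $u$ (Krylov, 1980, Section 2.10).

For $F=(u,\nabla u)$, put

$$
\varrho_h(x)=\sup_{0<|z|\le h}\frac{|F(x+z)-F(x)-\nabla F(x)z|}{|z|}.
$$

By Morrey's inequality with an exponent $p'\in(d,p)$, the quotient is at most a constant times the $L^{p'}$-average of $|\nabla F-\nabla F(x)|$ over the ball of radius $|z|$ about $x$. The maximal inequality and Lebesgue differentiation then give

$$
\varrho_\infty\in L^p,\qquad\|\varrho_h\|_p\to0\quad\text{as }h\to0.\tag{6.10}
$$

Set $G_0=\lambda(\nabla u)\Phi^{-1}$ and $G_i=(\partial_i\Phi)\Phi^{-1}$ for $1\le i\le d$. Repeated indices $i$ are summed from $1$ to $d$. Let $\Xi$ solve

$$
\mathrm d\Xi=\big(G_0(y)\,\mathrm dt+G_i(y)(\mathrm dy^i-\mu^i(y)\,\mathrm dt)\big)\Xi,\qquad\Xi(0)=\Phi(x_0).
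$$

By (6.4), $\Xi$ is well defined, continuous and invertible. Define

$$
J=\Phi(y)^{-1}\Xi,\qquad W=J^{-1}.
$$

These are adapted functionals of $y$ that do not depend on $\delta$. For smooth $\mu$, $J$ solves $\dot J=\nabla\mu(y)J$ with $J(0)=I$.

Call a family $D(k,t)$, $t\in[t_k,t_{k+1}]$, *negligible* if

$$
[D]^2=\sum_{k<K}\Big(|D(k,t_{k+1})|^2+\frac1\delta\int_{t_k}^{t_{k+1}}|D(k,t)|^2\mathrm dt\Big)\to0\quad\text{in probability.}
$$

**Lemma 6.4 (The Jacobian).** *(a) The family $W(t)-W(t_k)$ is negligible. (b) With $J_k^\delta=A_{k-1}\cdots A_0$, we have $\max_k|J_k^\delta-J(t_k)|\to0$ in probability.*

*Proof.* Consider the three families

$$
\Phi(y(t))-\Phi(y_k),\qquad\mathbf 1_{\{k\ge1\}}\partial_i\Phi(y_k)(y^i(t)-y_k^i),\qquad\int_{t_k}^t\partial_i\Phi(y)\,\mathrm dy^i.\tag{6.11}
$$

The difference $D$ of any two satisfies $\mathbb E[D]^2\to0$. For the first two, use (6.4), (6.10) and independence of increments. For the last two, use (6.4), Itô's isometry and continuity of translations in $L^p$. The terms with $k=0$ tend to zero individually.

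(a) We have $W=\Xi^{-1}\Phi(y)$, and $\Xi^{-1}$ equals $-\int\Xi^{-1}G_i(y)\,\mathrm dy^i$ plus a continuous process of finite variation. Increments of the latter are negligible, and so is the product of the increments of $\Xi^{-1}$ and $\Phi(y)$. Up to a negligible family, $W(t)-W(t_k)$ is therefore

$$
\int_{t_k}^t\Big(\Xi^{-1}(t_k)\,\partial_i\Phi(y(r))-\Xi^{-1}(r)\,\partial_i\Phi(y(r))\,\Phi(y(r))^{-1}\Phi(y_k)\Big)\mathrm dy^i(r).
$$

By uniform continuity of $\Xi^{-1}$ and $\Phi(y)$, the integrand tends to zero in $L^2(0,T)$ almost surely. Stopping and Itô's isometry prove (a).

(b) We use a discrete version of $\nabla u=\int_0^\infty\mathrm e^{-\lambda t}\nabla H_tf\,\mathrm dt$, namely

$$
h_\delta=\delta\sum_{j\ge1}\mathrm e^{-\lambda\delta(j-1)}\nabla H_{j\delta}f,\qquad\text{which satisfies}\qquad h_\delta-\mathrm e^{-\lambda\delta}H_\delta h_\delta=\delta\nabla H_\delta f .
$$

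Let $\chi=h_\delta-\nabla u$. The bounds $\|\nabla p_t\|_1\le Ct^{-1/2}$ and $\|\partial_t\nabla p_t\|_1\le Ct^{-3/2}$ show that $\chi$ is the convolution of $f$ with a kernel of $L^1$-norm $O(\sqrt\delta)$. When $f$ is replaced by a function in $C_c^\infty$, this convolution is $O(\delta)$ in $L^p$. By density, $\|\chi\|_p=o(\sqrt\delta)$. With (6.4), this gives

$$
\|\chi\|_\infty\le C\sqrt\delta,\qquad\sum_{k\le K}\mathbb E|\chi(y_k)|^2\to0.\tag{6.12}
$$

Write $\Delta_kF=F(y_{k+1})-F(y_k)$ and $\Delta_ky=y_{k+1}-y_k$. Put $\Phi^\delta=\Phi+\chi$ and $\Xi_k^\delta=\Phi^\delta(y_k)J_k^\delta$. Since $\Phi(y_{k+1})\Delta_k\mu=\Delta_kf-(\Delta_k\Phi)\mu(y_k)$, we get

$$
\Xi^\delta_{k+1}-\Xi^\delta_k=D_k\,\Phi^\delta(y_k)^{-1}\Xi_k^\delta,
$$

where

$$
D_k=\big(\Delta_kh_\delta+\Delta_kf\,\Delta_ky^\top\big)-(\Delta_k\Phi)\mu(y_k)\Delta_ky^\top+\chi(y_{k+1})\Delta_k\mu\,\Delta_ky^\top .
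$$

We treat the three terms in turn.

For the first, Gaussian integration by parts gives $\mathbb E[\Delta_kf\,\Delta_ky^\top\mid\mathcal F_k]=\delta\nabla H_\delta f(y_k)$. Its conditional mean is therefore

$$
(1-\mathrm e^{-\lambda\delta})H_\delta h_\delta(y_k)=\lambda\delta\nabla u(y_k)+o(\delta),
$$

uniformly in $k$. Its centred part differs from $\int_{t_k}^{t_{k+1}}\partial_i\Phi(y)\,\mathrm dy^i$ by martingale differences whose total variance tends to zero. This follows from (6.11), (6.12) and $\sum_k\mathbb E|\Delta_kf|^2|\Delta_ky|^2\to0$. The last limit comes from (6.4) and continuity of translations.

For the second term, the sum of absolute values is bounded in $L^1$ by Cauchy–Schwarz. By (6.11), we may replace $\Delta_k\Phi$ by $\mathbf 1_{\{k\ge1\}}\partial_i\Phi(y_k)\Delta_ky^i$. Approximate $(\partial_i\Phi)\mu$ in $L^p$ by continuous functions, and use the quadratic variation of $y$ and the symmetry of $\nabla^2u$. The partial sums of this term then converge uniformly in probability to $-\int\mu^i(y)\partial_i\Phi(y)\,\mathrm dt$.

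For the third term, the sum of absolute values tends to zero in $L^1$, by (6.12) and Cauchy–Schwarz.

Thus $\sum_{k<\lfloor t/\delta\rfloor}D_k$ converges uniformly in probability to

$$
\int_0^t\lambda\nabla u(y)\,\mathrm dr+\int_0^t\partial_i\Phi(y)\big(\mathrm dy^i-\mu^i(y)\,\mathrm dr\big).
$$

It is the sum of a martingale bounded in $L^2$ and a process whose total variation is bounded in $L^1$, uniformly in $\delta$. For such integrators, stochastic integrals of uniformly convergent adapted integrands converge in probability, and so do solutions of linear equations (Kurtz and Protter, 1991, Theorem 2.2 and Section 5). Hence $\max_k|\Xi_k^\delta-\Xi(t_k)|\to0$ in probability, which proves (b). ∎

**Lemma 6.5 (Linearisation at a random scale).** *Let*

$$
S(t)=\int_0^tW(r)\big(\mu(y(r))-v(r)\big)\mathrm dr,\qquad S^*(t)=\delta+\sup_{r\le t}|S(r)| .
$$

*Then $S^*(T)\to0$ in probability and $\sup_{t\le T}|X_t-y(t)-J(t)S(t)|=o_{\mathbb P}(S^*(T))$.*

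*Proof.* The first claim follows from (6.1). For the second, work under $\mathbb P_\delta$. Put $D=X-y$ and $\eta=D+u(X)-u(y)$. Let $\omega$ be the modulus of continuity of $\nabla u$. Then $|D|\le2|\eta|$ and $|\eta-\Phi(y)D|\le\omega(|D|)|D|$. Itô's formula gives

$$
\begin{aligned}
\mathrm d\eta&=\lambda(u(X)-u(y))\,\mathrm dt+(\partial_iu(X)-\partial_iu(y))\,\mathrm dB^i+\Phi(y)(\mu(y)-v)\,\mathrm dt\\
&=(G_0\eta+\pi_0)\,\mathrm dt+(G_i\eta+\pi_i)\,\mathrm dB^i+\Phi(y)(\mu(y)-v)\,\mathrm dt,
\end{aligned}
$$

with the $G_j$ evaluated at $y$. Here $|\pi_j|\le\tilde\varrho_{|D|}(y)|\eta|$ for $0\le j\le d$, where

$$
\tilde\varrho_h=C\big(\varrho_h+\omega(h)(|\nabla u|+|\nabla^2u|)\big)
$$

also satisfies (6.10).

Let $z=\Xi^{-1}\eta$. Using $\mathrm dy-\mu(y)\mathrm dt=\mathrm dB-(\mu(y)-v)\mathrm dt$ and the product rule,

$$
\mathrm dz=\mathrm dS+\Xi^{-1}\big(\pi_0-G_i\pi_i+G_i\eta\,(\mu^i(y)-v^i)\big)\mathrm dt+\Xi^{-1}\pi_i\,\mathrm dB^i .
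$$

The drift and diffusion coefficients of $z-S$ are therefore bounded by $b_1|z|$ and $b_2|z|$, where

$$
b_2=C|\Xi||\Xi^{-1}|\,\tilde\varrho_{|D|}(y),\qquad b_1=Cb_2\big(1+|\nabla^2u(y)|\big)+C|\Xi||\Xi^{-1}||\nabla^2u(y)||\mu(y)-v| .
$$

By (6.1), (6.4) and (6.10), the quantity $\mathcal I=\int_0^T(b_1+b_2^2)\,\mathrm dt$ is bounded in probability. It tends to zero in probability if $\sup|D|$ does.

Set $U=(z-S)/S^*$, so that $U(0)=0$ and $|z|/S^*\le1+|U|$. Apply Itô's formula to $\log(1+|U|^2)$. The term involving $\mathrm dS^*$ is non-positive because $S^*$ is non-decreasing. Hence

$$
\log(1+|U(t)|^2)\le C\mathcal I+M_t,\qquad\langle M\rangle_T\le C\mathcal I,
$$

for a continuous local martingale $M$ started at zero.

This first gives $\sup|U|=O_{\mathbb P}(1)$, and so $\sup|D|\to0$ in probability. Then $\mathcal I\to0$, and the same inequality gives $\sup|U|\to0$. Finally, $|D-Jz|\le C\omega(|D|)|\Xi||z|$, which completes the proof. ∎

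**Lemma 6.6 (Error expansion).** *Define $Z_0^\circ=0$ and $Z^\circ_{k+1}=A_kZ_k^\circ+\delta\xi_k$. Then*

$$
\max_k|e_k-Z_k^\circ|=o_{\mathbb P}\big(\delta\sqrt{1+V}\big).
$$

*Proof.* Write $b=\delta\sqrt{1+V}$ and $W_k=W(t_k)$. Lemma 6.1 and the triangle inequality give

$$
\delta\int_0^T|\mu(y)-v|^2\mathrm dt+\sum_{k\le K}|\ell_k|^2=O_{\mathbb P}(b^2).
$$

We have $\int_{t_k}^{t_{k+1}}(\mu(y)-v)\,\mathrm dt=\delta\xi_k+\ell_{k+1}-\ell_k$ and $\ell_0=0$. Summation by parts yields

$$
S(t_j)=\delta\sum_{k<j}W_k\xi_k+W_j\ell_j-\sum_{k<j}(W_{k+1}-W_k)\ell_{k+1}+\sum_{k<j}\int_{t_k}^{t_{k+1}}(W-W_k)(\mu(y)-v)\,\mathrm dt .
$$

By Cauchy–Schwarz and Lemma 6.4(a), the last two sums are $o_{\mathbb P}(b)$ uniformly in $j$.

Under $\mathbb Q$, the $\xi_k$ are martingale differences for the filtration $\mathcal Y\vee\mathcal F_k$. Their conditional variances sum to at most $2V$, which is $\mathcal Y$-measurable. Let $M_k$ be matrices adapted to this filtration. Truncation and Doob's inequality, conditionally on $\mathcal Y$, show that $\delta\max_j|\sum_{k<j}M_k\xi_k|$ is $O_{\mathbb P}(b)$ if $\max|M_k|=O_{\mathbb P}(1)$, and is $o_{\mathbb P}(b)$ if $\max|M_k|=o_{\mathbb P}(1)$.

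Take $M_k=W_k$. Since $|\ell_k|\le C\delta$ and $S$ moves by $O_{\mathbb P}(\delta)$ within a step, we get $S^*(T)=O_{\mathbb P}(b)$. Lemma 6.5 now gives, uniformly in $j$,

$$
e_j=X_{t_j}-y_j-\ell_j=\delta J(t_j)\sum_{k<j}W_k\xi_k+o_{\mathbb P}(b).
$$

With probability tending to one, all the $J_k^\delta$ are invertible, and then $Z_j^\circ=\delta J_j^\delta\sum_{k<j}(J^\delta_{k+1})^{-1}\xi_k$. These matrices are $\mathcal Y$-measurable. Lemma 6.4(b) and the choice $M_k=W_k-(J^\delta_{k+1})^{-1}$ finish the proof. ∎

### 6.3 Proof of Theorem 3.1

It suffices to show that every sequence $\delta\to0$ has a subsequence along which the claims hold. By Lemmas 6.3, 6.4 and 6.6, we can choose a subsequence such that, for almost every path $y\in\mathsf N$,

$$
\max_k|J_k^\delta-J(t_k)|\to0,\qquad\frac\Lambda{V^2}\to0,\qquad\mathbb E\Big[1\wedge\frac{\max_k|e_k-Z_k^\circ|}{\delta\sqrt V}\,\Big|\,\mathcal Y\Big]\to0 .
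$$

Fix such a path, and work under $\mathbb Q(\cdot\mid\mathcal Y)$ at its grid values. Then $A_k$, $\Sigma_k$ and $V$ are deterministic, and the pairs $(\xi_k,g_k)$ are independent.

**A common Gaussian limit.** The variance may accumulate very unevenly in time, so we change the clock. Put

$$
\theta_j=\frac12\Big(\frac jK+\frac1V\sum_{k<j}\nu_k\Big).
$$

Since $\nu_k^2\le\Lambda$, the mesh of this partition of $[0,1]$ tends to zero. Let $\iota$ denote linear interpolation at the nodes $\theta_j$. It embeds $(\mathbb R^d)^{K+1}$ isometrically in $C([0,1];\mathbb R^d)$.

Write $W_k^\delta=(J^\delta_{k+1})^{-1}$. By (6.5), the interpolations of the sequences

$$
t_j\qquad\text{and}\qquad \mathsf C_j=\frac1V\sum_{k<j}W_k^\delta\Sigma_k(W_k^\delta)^\top
$$

are Lipschitz uniformly in small $\delta$. Every further subsequence therefore has a subsequence along which they converge uniformly, say to $t(\theta)$ and $\mathsf C(\theta)$. The lower bound in (6.5) gives $\operatorname{tr}\mathsf C(1)>0$.

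Let $\mathsf M$ be the continuous centred Gaussian process with independent increments and covariance $\mathsf C(\theta)$ at time $\theta$. Let $\mathsf G(\theta)=J(t(\theta))\mathsf M(\theta)$. By (6.5), Lyapunov's condition holds for the array $W_k^\delta\xi_k/\sqrt V$. The functional central limit theorem for independent summands gives

$$
\iota e/(\delta\sqrt V)\Rightarrow\mathsf G .
$$

Let $\hat{\mathsf C}_j$ be defined like $\mathsf C_j$, with $g_kg_k^\top$ in place of $\Sigma_k$. Doob's inequality and (6.5) give

$$
\mathbb E\big[\max_j|\hat{\mathsf C}_j-\mathsf C_j|^2\mid\mathcal Y\big]\le C\Lambda/V^2\to0,
$$

where $C$ may now depend on the fixed path. Under $\Pi$, the sequence $(J_j^\delta)^{-1}Z_j/(\delta\sqrt V)$ is Gaussian with independent increments and covariances $\hat{\mathsf C}_j$. Hence the $\Pi$-law of $\iota Z/(\delta\sqrt V)$ converges weakly, in probability, to the law of $\mathsf G$. Also

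$$
\hat s/(\delta\sqrt V)\to\big(\mathbb E|\mathsf G(1)|^2\big)^{1/2}>0 .
$$

Bounded Lipschitz functions extend from the range of $\iota$ with the same bounds. So the distance in (a), computed under $\mathbb Q$, tends to zero in conditional probability.

**Quantiles.** For either seminorm, the distribution function of $\|\mathsf G\|$ vanishes at zero, because $\mathsf G(1)\neq0$ almost surely. On $(0,\infty)$ it takes values in $(0,1)$ and is log-concave (Borell, 1974). It is therefore continuous and strictly increasing. Thus $r_\alpha/(\delta\sqrt V)$ converges in probability to its $\alpha$-quantile, and

$$
\mathbb Q(\|e\|\le r_\alpha\mid\mathcal Y)\to\alpha .\tag{6.13}
$$

Neither (6.13) nor the vanishing of the distance depends on the choice of $t(\cdot)$ and $\mathsf C$. Both therefore hold along the subsequence fixed at the start, for almost every $y\in\mathsf N$.

**Parts (a) and (b).** By Lemma 6.5, (6.3) applies to $y'=X$, so we may exchange $\{y\in\mathsf N\}$ and $N$. Together with (6.2), this proves (a).

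For (b), $B$ is a measurable function of $X$, so $F=\{X\in\mathsf F\}$ for a Borel set $\mathsf F\subset\mathsf N$, up to a null set. Both $\mathbf 1_F$ and $\mathbf 1_{\mathsf F}(y)$ differ by $o(1)$ in $L^1$ from the $\mathcal Y$-measurable variable $\mathbb Q(y\in\mathsf F\mid\mathcal Y)$. By (6.2) and (6.13),

$$
\mathbb P_\delta(F\cap\{\|e\|\le r_\alpha\})=\mathbb E_{\mathbb P_\delta}\big[\mathbf 1_{\mathsf F}(y)\,\mathbb Q(\|e\|\le r_\alpha\mid\mathcal Y)\big]+o(1)\to\alpha\,\mathbb P(F).
$$

**Part (c).** By Blumenthal's zero–one law, the componentwise upper limit of $t^{-1}\int_0^t\mu(y)$ as $t\downarrow0$ is almost surely a deterministic vector $\bar\mu$. So for Wiener-almost every path outside $\mathsf N$, the drift equals $\bar\mu$ at almost every time.

Each step uses three auxiliary bridges. Concatenating them over the steps gives three paths, which are Brownian under $\mathbb Q$ and uniformly close to $y$ in probability. By (6.3), on $N^c$ all three lie outside $\mathsf N$, except on an event of vanishing probability. The uniform times are independent of these paths, so in that case $q_k=\bar\mu$ and $g_k=0$ for all $k\ge0$, almost surely. Then $m_k=x_0+\bar\mu t_k+B_{t_k}=X_{t_k}$ and $Z=0$. ∎

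### 6.4 Proof of Theorem 3.2

Divide any of the four quantities in the theorem by $\delta\sqrt V$. Along the subsequence chosen in Section 6.3, and for almost every $y\in\mathsf N$, the conditional laws of this ratio are relatively compact, with all limit points carried by $(0,\infty)$. Fatou's lemma, (6.2) and (6.3) then show that the ratio and its inverse are bounded in probability on $N$. Every sequence has such a subsequence, so this holds as $\delta\to0$. By Lemmas 6.1 and 6.3, $V$ and $1+R$ have the same order on $N$.

Let $\zeta\sim\mathcal N(0,I)$. For $p\ge2$ with $p>d$, independence of increments and (6.4) give

$$
\mathbb E[\delta R]\le C\delta+C\,\mathbb E\big\|\mu(\cdot+\sqrt\delta\zeta)-\mu\big\|_p^2 .
$$

The right side tends to zero by continuity of translations, which proves (a). Under the hypothesis of (b), which is preserved by the smooth cutoff of Section 6.1, it is $O(\delta^a)$. ∎

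### 6.5 Proof of Theorem 3.3

Here probabilities and expectations refer to the original space. Write $[h]_a=\sup_{x\ne x'}|h(x)-h(x')|/|x-x'|^a$.

**Step 1: one perturbation.** Let $\mu_0\in C_b^\infty$, let $\mathcal K$ be a finite set of resolutions, and let $\varepsilon\in(0,1)$. We claim that there are a resolution $K$ larger than those in $\mathcal K$ and a function $h\in C_b^\infty$, with $\|h\|_\infty+[h]_a\le\varepsilon$, such that:

- (i) with probability at least $1-\varepsilon$, the runs on $\mu_0$ at the resolutions $\mathcal K\cup\{K\}$ query only zeros of $h$;
- (ii) $\mathbb P(X_T^{\mu_0+h}\in I_K(\mu_0))\le\varepsilon$.

Fix integers $n\ge3/\varepsilon$ and $b\ge c_0(|\mathcal K|+1)/\varepsilon$, and put $M=bK$. Take a non-zero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le\varepsilon/2$ and $|\psi'|\le\varepsilon/2$. For $\omega\ge1$ and $0\le j<M$, define

$$
h_j(x)=(\omega M)^{-a}\sum_{i\in\mathbb Z}\psi\big(M(\omega x-i)-j\big).
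$$

These functions have disjoint supports and satisfy the required norm bound. They have period $1/\omega$ and common mean $\bar h=\omega^{-a}M^{-1-a}\int\psi$. The runs in (i) make at most $\varepsilon M$ queries in total. Hence some $h_j$ satisfies (i), and so do its multiples. Fix that $j$.

For $1\le i\le n$, let $X^i$ and $\bar X^i$ be the solutions with drifts $\mu_0+(i/n)h_j$ and $\mu_0+(i/n)\bar h$. There is a periodic $U$ with $U''=2(h_j-\bar h)$ and $|U|,|U'|\le4\bar h/\omega$. By Itô's formula,

$$
\int_0^t(h_j-\bar h)(X^i_r)\,\mathrm dr=U(X^i_t)-U(x_0)-\int_0^tU'(X_r^i)\,\mathrm dX_r^i .
$$

Doob's and Gronwall's inequalities then give $\mathbb E|X_T^i-\bar X_T^i|\le C\bar h/\omega$. The difference $\bar X^{i+1}-\bar X^i$ solves a scalar linear ODE with bounded coefficient and forcing $\bar h/n$, so $\bar X_T^{i+1}-\bar X_T^i\ge c\bar h/n$. The constants depend only on $\mu_0$ and $T$.

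Choose $\omega$, independently of $K$, so large that with probability at least $1-\varepsilon/3$ the points $X_T^1,\dots,X_T^n$ are at mutual distance at least $c\bar h/(2n)$. This distance is a fixed positive multiple of $K^{-1-a}$. For $K$ large, it exceeds $|I_K(\mu_0)|$ with probability at least $1-\varepsilon/3$.

On both events, the interval contains at most one of the $n$ points. So some $i$ satisfies

$$
\mathbb P(X_T^i\in I_K(\mu_0))\le1/n+2\varepsilon/3\le\varepsilon .
$$

The function $h=(i/n)h_j$ proves the claim.

**Step 2: iteration.** Start from $\mu_0=0$. At stage $l\ge1$, apply Step 1 to $\mu_{l-1}$ with $\mathcal K=\{K_1,\dots,K_{l-1}\}$ and some $\varepsilon_l\le2^{-l}$. This gives $K_l$ and $h^{(l)}$. Set $\mu_l=\mu_{l-1}+h^{(l)}$. Since the intervals are closed, there is $\eta_l>0$ with

$$
\mathbb P\big(\operatorname{dist}(X_T^{\mu_l},I_{K_l}(\mu_{l-1}))\le\eta_l\big)\le2\varepsilon_l .
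$$

Require all later $\varepsilon_j$ to be so small that $T\mathrm e^{T\|\mu_l'\|_\infty}\sum_{j>l}\varepsilon_j\le\eta_l$. The limit $\mu=\sum_lh^{(l)}$ is bounded and continuous, with $[\mu]_a\le1$. Gronwall's inequality gives $|X_T^\mu-X_T^{\mu_l}|\le\eta_l$.

With probability at least $1-\sum_{j\ge l}\varepsilon_j$, for every $j\ge l$ the run on $\mu_{j-1}$ at resolution $K_l$ queries only zeros of $h^{(j)}$. By induction on $j$, these runs make the same queries and receive the same answers. The run on $\mu$ then does too, so $I_{K_l}(\mu)=I_{K_l}(\mu_{l-1})$. Consequently,

$$
\mathbb P\big(X_T^\mu\in I_{K_l}(\mu)\big)\le2\varepsilon_l+\sum_{j\ge l}\varepsilon_j\to0 .\qquad∎
$$
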